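# Social Learning Between Groups with Many Actions: What It Means to Be More Experienced

Claude

*Autonomous unpublished manuscript*

**Abstract**

Novices choose among $n$ actions with unknown payoff distributions on $[0,1]$ and learn from a more experienced group. Among the rules that never lower their average payoff we look for one with the smallest maximal loss. With two actions and one observed individual this loss is known to be $1/31$. We solve the problem with one observed individual for every $n\ge3$. The loss is $1/31$ if the experienced are ahead in terms of likelihood ratios, $1/16$ if they are ahead in terms of stochastic dominance, and $1/8$ if they are only known to earn more on average. In the last two cases the optimal rule is unique, and reverse proportional imitation can harm the novices. We then let novices observe $m$ individuals. Under the likelihood ratio ranking, all rules that are improving within a group remain improving for novices if and only if $m=1$ or $n\le3$.

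## 1 Introduction

A newcomer often knows that others have been around for longer without knowing what they have learned. If there are only two actions, their advantage can only mean that more of them use the better one. With more actions it can mean several things. The experienced may be ahead in every comparison of two actions. They may be more likely to reach any given level of quality. Or they may merely do better on average. Does the distinction matter for how a novice should imitate? Does it matter how many others she sees?

Schlag (1998) characterized the rules that are *improving* within a single group, meaning that they lower average payoffs in no environment. Schlag (1999) treated two observations, and Oyarzun and Ruf (2009) ranked actions by stochastic dominance of their payoffs, in both cases within one group. The work closest to ours is Schlag (2011), who introduced novices and experienced. For two actions he shows that a rule is improving for novices exactly when it is improving within a group. He then selects among these rules by their maximal loss relative to the best improving rule for the situation at hand. The smallest value is $1/31$, attained by a damped version of his *Reverse Proportional Imitation Rule* (RPIR). For more actions he ranks the groups by likelihood ratios and obtains a sufficient condition for being improving, but no characterization and no optimal rule.

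We solve the selection problem for any number of actions and for all three notions of experience. Suppose that there are at least three actions and that a novice with payoff $u$ observes one experienced individual with payoff $v$. Propositions 2, 4 and 5 give the following.

| The experienced are ahead in | Optimal probability of imitating | Minimax loss |
|---|---|---|
| likelihood ratios | $1-\frac{27}{31}\max\{u-v,0\}$ | $1/31$ |
| stochastic dominance | $1-u(1-v)$ (unique) | $1/16$ |
| average payoff | $\frac12(1+v-u)$ (unique) | $1/8$ |

The first line says that additional actions cost nothing, although the benchmark can now be tuned separately to each pair of actions. The other two lines have no counterpart with two actions. There every improving rule has to be affine in each payoff, which excludes RPIR. For the first and the last notion we also describe all improving rules.

We then turn to larger samples under the likelihood ratio ranking. Schlag's equivalence between learning within and between groups extends to every sample size if there are at most three actions. It fails as soon as there are four actions and two observations. Finally, for binary payoffs and rules that use only payoffs to decide whom to follow, we compute the minimax loss for every sample size.

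Section 2 sets up the model. Section 3 deals with likelihood ratios, Section 4 with the two weaker notions and Section 5 with larger samples. Section 6 lists what remains open. The appendix supplies an auxiliary lemma and a short proof of the known characterization within a group.

## 2 The Model

There are $n\ge2$ actions. Action $i$ yields a payoff with distribution $P_i$ on $[0,1]$ and mean $a_i$, independently across individuals. Both groups are infinite. The vectors $x$ and $y$ list the proportions of novices and of experienced who use each action, and $e_i$ is the vector concentrated on action $i$. We call $(P,x,y)$ a *situation*. Let $\alpha$ and $\beta$ be the means of the actions used by a random novice and by an independently drawn experienced individual. Put $\mu=E\alpha$, $\nu=E\beta$ and $z^+=\max\{z,0\}$.

The novices know only that the situation satisfies a given one of the following conditions.

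- **(LR)** $x_iy_j\ge x_jy_i$ whenever $a_i<a_j$.
- **(SD)** $\Pr(\beta>c)\ge\Pr(\alpha>c)$ for all $c$.
- **(AV)** $\nu\ge\mu$.

Each condition implies the next, and they coincide if $n=2$. Condition (LR) is that of Schlag (2011), except that he also imposes it when $a_i=a_j$. Our lower bounds and our counterexample under (LR) satisfy his version too.

Until Section 5 each novice observes the action and payoff of one random experienced individual. A *rule* $F$ is a measurable map from her own action and payoff $(i,u)$ and the observation $(j,v)$ to a distribution over her next action. It may depend on the labels of the actions. The *gain* $\Gamma(F)$ is the change in the average expected payoff of the novices when all of them use $F$.

Fix one of the three conditions. A rule is *improving* if $\Gamma(F)\ge0$ in all situations that satisfy this condition. Its *loss* in such a situation is
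$$\sup_{H\text{ improving}}\Gamma(H)-\Gamma(F),$$
and its *maximal loss* is the supremum over these situations. The *minimax loss* is the infimum of maximal loss over improving rules. This is the criterion of Schlag (2011), a form of regret in the sense of Savage (1951).

A rule is *imitating* if it always chooses either the own or the observed action. For such a rule and $i\ne j$, let $F_{ij}(u,v)$ be the probability of switching from $i$ to $j$. Let $f_{ij}=EF_{ij}(U_i,U_j)$, where $U_i\sim P_i$ and $U_j\sim P_j$ are independent. Then
$$\Gamma(F)=\sum_{i\ne j}x_iy_jf_{ij}(a_j-a_i).\tag{1}$$

Call $F$ *improving within a group* if $\Gamma(F)\ge0$ whenever $x=y$. By Schlag (1998) this holds if and only if $F$ is imitating and there are constants $\sigma_{ij}=\sigma_{ji}\in[0,1]$ with
$$F_{ij}(u,v)-F_{ji}(v,u)=\sigma_{ij}(v-u)\quad\text{for all } i\ne j\text{ and }u,v\in[0,1].\tag{2}$$
All three conditions allow $x=y$, so every improving rule has this form.

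Write $d_{ij}=a_j-a_i$ and $D_{ij}=x_iy_j-x_jy_i$. Substituting $f_{ji}=f_{ij}-\sigma_{ij}d_{ij}$ in (1) gives
$$\Gamma(F)=\sum_{a_i<a_j}\left(\sigma_{ij}x_jy_id_{ij}^2+D_{ij}d_{ij}f_{ij}\right).\tag{3}$$
Under (LR) no term is negative. This removes the restriction $\sigma_{ij}=1$ from Proposition 4 of Schlag (2011) and turns it into a characterization.

**Proposition 1** *With one observation and any $n\ge2$, a rule is improving under (LR) if and only if it is imitating and satisfies (2).*

We will repeatedly use the bound
$$a(b-a)(1-b)\le\tfrac1{27}\quad\text{for }a,b\in[0,1].\tag{4}$$
It is trivial if $a>b$. Otherwise the three factors are nonnegative and sum to one.

## 3 Ranking by Likelihood Ratios

For $\sigma\in[0,1]$ let $F^\sigma$ be the imitating rule with $F^\sigma_{ij}(u,v)=1-\sigma(u-v)^+$. It satisfies (2) with $\sigma_{ij}=\sigma$. The rule $F^0$ always imitates and $F^1$ is RPIR.

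A novice can lose by imitating too readily or too reluctantly. With many actions both losses can occur in the same situation, on different pairs of actions, so we need to control their sum. Let
$$D=\sum_{a_i<a_j}D_{ij}=\Pr(\alpha<\beta)-\Pr(\alpha>\beta),$$
which lies in $[0,1]$ under (LR). The next lemma rests on a known bound for the area under a concave ROC curve through a given point (see Zhang and Mueller, 2005). We derive that bound along the way.

**Lemma 1** *Under (LR), $E(\alpha-\beta)^+\le(1-D)/4$.*

**Proof.** We have $E(\alpha-\beta)^+=\int_0^1\Pr(\alpha>c)\Pr(\beta\le c)\,dc$. Fix $c$, and let $p=\Pr(\alpha>c)$ and $q=\Pr(\beta\le c)$. It suffices to show $4pq\le1-D$, and we may assume $p,q>0$.

Let $T=\{i:a_i>c\}$ and let $\rho$ be the minimum of $y_j/x_j$ over $j\in T$ with $x_j>0$. Then $y_j\ge\rho x_j$ for $j\in T$, and (LR) gives $y_i\le\rho x_i$ for $i\notin T$. In particular $\rho>0$, as $q>0$.

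Put $w_{ij}=1+\operatorname{sign}(a_i-a_j)$. Then $w_{ij}\ge0$, $w_{ij}+w_{ji}=2$ and $1-D=\sum_{i,j}x_iy_jw_{ij}$. The terms with $i\in T$ and $j\notin T$ add up to $2pq$. Hence
$$1-D\ge2pq+\rho\sum_{i,j\in T}x_ix_jw_{ij}+\frac1\rho\sum_{i,j\notin T}y_iy_jw_{ij}=2pq+\rho p^2+\frac{q^2}\rho\ge4pq.\qquad\blacksquare$$

**Proposition 2** *Assume (LR), one observation and any $n\ge2$. The maximal loss of $F^\sigma$ is $\max\{(1-\sigma)/4,\ \sigma/27\}$. The minimax loss is $1/31$ and is attained by $F^{27/31}$.*

**Proof.** Let $H$ be improving, with constants $\tau_{ij}$ in (2). As $H_{ij}$ and $H_{ji}$ are at most one, (2) implies
$$H_{ij}(u,v)\le1-\tau_{ij}(u-v)^+.\tag{5}$$
Let $\ell_{ij}=E(U_i-U_j)^+$. Since $(u-v)^+\le u(1-v)$, we have $\ell_{ij}\le a_i(1-a_j)$. So $d_{ij}\ell_{ij}\le1/27$ for $a_i<a_j$, by (4). Now (3), (5) and Lemma 1 give
$$\begin{aligned}\Gamma(H)-\Gamma(F^\sigma)&\le\sum_{a_i<a_j}(\tau_{ij}-\sigma)\left(x_jy_id_{ij}^2-D_{ij}d_{ij}\ell_{ij}\right)\\&\le(1-\sigma)\,E(\alpha-\beta)^++\frac\sigma{27}D\\&\le\frac{1-\sigma}4(1-D)+\frac\sigma{27}D.\end{aligned}$$
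This proves the upper bound.

For the lower bound we use the two situations of Schlag (2011). Let $F$ be any improving rule and put $\sigma=\sigma_{12}$. If $a_1=0$, $a_2=1$ and $x=y=\frac12(e_1+e_2)$, then $\Gamma(F^1)-\Gamma(F)=(1-\sigma)/4$. If payoffs lie in $\{0,1\}$, $a_1=\frac13$, $a_2=\frac23$, $x=e_1$ and $y=e_2$, then $f_{12}\le1-\sigma/9$ by (5), so $\Gamma(F^0)-\Gamma(F)\ge\sigma/27$. The larger of the two bounds is smallest at $\sigma=27/31$, where it equals $1/31$. ∎

## 4 Weaker Notions of Experience

Let $n\ge3$ throughout this section. The following situation shows why the rules of Section 3 no longer work. Let $i\notin\{j,k\}$, $a_j=a_k=a$, $x=\frac12(e_i+e_j)$ and $y=\frac12(e_i+e_k)$. Then $\alpha$ and $\beta$ have the same distribution, so (SD) holds. An imitating rule has gain
$$\Gamma(F)=\tfrac14(a-a_i)(f_{ik}-f_{ji}).\tag{6}$$
Suppose that $i$ pays $0.4$ for sure, $j$ pays $0.5$ for sure and $k$ pays $0$ or $1$ with equal probability. Then $\Gamma(F^\sigma)=-\sigma/400$. Both RPIR and $F^{27/31}$ make the novices worse off.

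We call a function $S(u,v)$ *bi-affine* if it is affine in each argument. If its values lie in $[0,1]$, we identify it with the imitating rule that has $F_{ij}=S$ for all $i\ne j$. Write $S_u(v)$ and $S_v(u)$ for its partial derivatives. Independence of $\alpha$ and $\beta$ gives $\Gamma(S)=E[\beta S(\mu,\beta)]-E[\alpha S(\alpha,\nu)]$, and so
$$\Gamma(S)=(\nu-\mu)S(\mu,\nu)+S_v(\mu)\operatorname{Var}\beta-S_u(\nu)\operatorname{Var}\alpha.\tag{7}$$

Consider an imitating rule whose functions $F_{ij}$ are all bi-affine and agree on the diagonal $u=v$. Any two of them differ by a multiple of $v-u$. So one of them, denoted by $\bar F$, satisfies $F_{ij}=\bar F-c_{ij}(v-u)$ with $c_{ij}\ge0$ for all $i\ne j$. By (1),
$$\Gamma(F)=\Gamma(\bar F)-\sum_{i\ne j}c_{ij}x_iy_j(a_j-a_i)^2.\tag{8}$$

**Proposition 3** *Assume one observation and $n\ge3$.*

*(i) If $F$ is improving under (SD), then it is imitating and the $F_{ij}$ are bi-affine and agree on the diagonal.*

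*(ii) $F$ is improving under (AV) if and only if it has the form in (i) and each $F_{ij}$ is nonincreasing in $u$ and nondecreasing in $v$.*

**Proof.** Part (i). We know that $F$ is imitating. Let $i\notin\{j,k\}$ and let $P_i,P_j,P_k$ have the same mean $a\in(0,1)$. Mix $P_i$ with a small mass on $0$, or on $1$, and let this mass tend to zero. Since (6) is nonnegative in both cases, $f_{ik}=f_{ji}$.

The case $j=k$ gives $f_{ij}=f_{ji}$. So $f_{ik}=f_{ij}$ for distinct $i,j,k$. Hence, among distributions with mean $a$, the number $f_{ik}$ does not depend on $P_k$. As $f_{ik}=f_{ki}$, it does not depend on $P_i$ either. Its value is the same for any two pairs that share an action, and therefore for all pairs. Lemma 2 in the appendix shows that each $F_{ij}$ is bi-affine. Point masses show that the $F_{ij}$ agree on the diagonal.

Part (ii). Sufficiency follows from (1) and (7). Indeed, one of the $F_{ij}$, say $S$, is such that every other one equals $S$ plus a nonnegative multiple of $v-u$. Thus $\Gamma(F)\ge\Gamma(S)$, and all three terms in (7) are nonnegative.

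For necessity, note that (i) applies because (SD) implies (AV). Fix distinct $i,j,k$ and $a\in(0,1)$. For small $\varepsilon>0$ define $a_k$ by $\varepsilon+(1-\varepsilon)a_k=a$. Let $a_i=a$, $a_j=1$, $x=e_i$ and $y=\varepsilon e_j+(1-\varepsilon)e_k$. Then $\mu=\nu$ and
$$0\le\Gamma(F)=\varepsilon(1-a)\left(F_{ij}(a,1)-F_{ik}(a,a_k)\right).$$
Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $F_{ij}(a,1)\ge F_{ik}(a,a)=F_{ij}(a,a)$. Similarly, $a_i=1$, $a_j=a$, $x=\varepsilon e_i+(1-\varepsilon)e_k$ and $y=e_j$ give $F_{ij}(1,a)\le F_{ij}(a,a)$. As $F_{ij}$ is bi-affine and $a$ is arbitrary, the claim follows. ∎

We now select among improving rules. Under either condition, if $F$ is improving then by (8) so is $\bar F$, and $\bar F$ gains at least as much in every situation. A bi-affine rule is determined by its corner values $s_{kl}=S(k,l)$ for $k,l\in\{0,1\}$. Its gain is $\sum_{k,l}s_{kl}W_{kl}$, where
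$$\begin{aligned}W_{00}&=E[(\beta-\alpha)(1-\alpha)(1-\beta)],&W_{01}&=E[(\beta-\alpha)(1-\alpha)\beta],\\W_{10}&=E[(\beta-\alpha)\alpha(1-\beta)],&W_{11}&=E[(\beta-\alpha)\alpha\beta].\end{aligned}$$
To *reflect* a situation means to replace each payoff $u$ by $1-u$ and to exchange $x$ and $y$. Reflection preserves (SD), exchanges $W_{00}$ and $W_{11}$, and leaves $W_{01}$ and $W_{10}$ unchanged.

By Proposition 3(ii), the rules $v$, $1-u$, $(1-u)v$, $1-u(1-v)$ and $\frac12(1+v-u)$ are improving under (AV), and hence under (SD). The fourth of these appears in Schlag (2011), where it is not minimax. It turns out to be the only minimax rule under (SD).

**Proposition 4** *Assume (SD), one observation and $n\ge3$. The minimax loss is $1/16$. The only improving rule that attains it is $Q(u,v)=1-u(1-v)$.*

**Proof.** *Upper bound.* We have $\Gamma(Q)=W_{00}+W_{01}+W_{11}$, and $W_{01}\ge0$ because $(1-u)v$ is improving. From (7),
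$$(1-\mu)W_{11}+\mu W_{00}=(\nu-\mu)E[\alpha(1-\alpha)]\ge0.$$
So $W_{00}$ and $W_{11}$ are not both negative, and by reflection we may assume $W_{00}\ge0$. For any improving $H$ we then have
$$\Gamma(H)-\Gamma(Q)\le\Gamma(\bar H)-\Gamma(Q)\le\max\{0,\ W_{10},\ -W_{11},\ W_{10}-W_{11}\}.$$
By (4), $W_{10}\le1/27$. It remains to bound $tW_{10}-W_{11}=Eh(\alpha,\beta)$ for $t\in\{0,1\}$, where
$$h(a,b)=a(a-b)\bigl(b-t(1-b)\bigr).$$
If $a\ge b$ then $h(a,b)\le b(1-b)\le1/4$. If $a\le b$ then $h(a,b)\le1/27$ by (4). Moreover,
$$h(a,b)+h(b,a)=-t(a-b)^2\le0.\tag{9}$$

The function $g(a)=Eh(a,\beta)$ is a polynomial of degree at most two with $g(0)=0$. Its coefficient of $a^2$ is $\nu-t(1-\nu)$. If this is negative, then $t=1$, $g$ is concave and $h$ is concave in $b$. Jensen's inequality gives $Eh(\alpha,\beta)\le g(\mu)\le h(\mu,\nu)\le1/27$.

Otherwise $g$ is convex. Together with $g(0)=0$ this makes $g^+$ nondecreasing on $[0,1]$. Let $T=\{a:g(a)>0\}$ and let $\beta'$ be an independent copy of $\beta$. By (SD),
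$$Eh(\alpha,\beta)\le Eg^+(\alpha)\le Eg^+(\beta')=E\left[h(\beta',\beta)\mathbf 1\{\beta'\in T\}\right].$$
By (9) and symmetry, the event that both $\beta$ and $\beta'$ lie in $T$ contributes at most zero. The rest is at most $\frac14\Pr(\beta'\in T)\Pr(\beta\notin T)\le\frac1{16}$.

*Lower bound.* Let $F$ be improving and let $s_{kl}$ be the corner values of $\bar F$. Take three actions with means $(0,\frac12,1)$ and let $x=(q,0,1-q)$ and $y=(0,q,1-q)$ on these actions. Then (SD) holds and
$$W_{00}=\frac{q^2}4,\qquad W_{01}=\frac{q^2}4+q(1-q),\qquad W_{10}=W_{11}=-\frac{q(1-q)}4.$$
Comparison with the rule $1-u$ shows that the loss of $F$ is at least
$$(1-s_{00})\frac{q^2}4+(s_{10}+s_{11})\frac{q(1-q)}4+(1-s_{01})W_{01}.\tag{10}$$
In the reflected situation, comparison with the rule $v$ gives the same bound with $s_{00}$ and $s_{11}$ exchanged. At $q=\frac12$ the average of the two bounds is
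$$\frac{1+s_{10}+5(1-s_{01})}{16}\ge\frac1{16}.$$

*Uniqueness.* Suppose that the maximal loss of $F$ is $1/16$. Then both bounds equal $1/16$ at $q=\frac12$, so $s_{10}=0$, $s_{01}=1$ and $s_{00}=s_{11}=s$ for some $s$. Moreover (10) must be maximal at $q=\frac12$. Its derivative there is $(1-s)/4$, so $s=1$ and $\bar F=Q$. Finally, for any $i\ne j$ we may give action $i$ the mean $0$ and action $j$ the mean $\frac12$. By (8) the loss at $q=\frac12$ is then at least $(1+c_{ij})/16$. Hence all $c_{ij}$ vanish and $F=Q$. ∎

When only averages are ranked, it is no longer optimal to favor the experienced when payoffs are equal. The rule that emerges is the one-pair case of the minimax regret rule for choosing between two treatments (Schlag, 2006; Stoye, 2009).

**Proposition 5** *Assume (AV), one observation and $n\ge3$. The minimax loss is $1/8$. The only improving rule that attains it is $\frac12(1+v-u)$.*

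**Proof.** Put $d=\beta-\alpha$. No imitating rule gains more than $E[d^+]$, and the stated rule gains $\frac12E[d+d^2]$. The difference is $\frac12E[|d|-d^2]\le\frac18$.

Conversely, let $F$ be improving and put $S=\bar F$. Take three actions with means $(0,a,1)$, and let $x=(0,1,0)$ and $y=(1-a,0,a)$. By (7), comparison with the rule $v$ gives a loss of at least
$$a(1-a)(1-S_v(a)).\tag{11}$$
Exchanging $x$ and $y$ and comparing with $1-u$ gives a loss of at least $a(1-a)(1+S_u(a))$. Since $S_v(a)-S_u(a)=s_{01}-s_{10}\le1$, the two bounds average to at least $1/8$ at $a=\frac12$.

If the maximal loss equals $1/8$, then $s_{01}=1$, $s_{10}=0$ and $S_v(\frac12)=\frac12$. Moreover (11) is maximal at $a=\frac12$, which forces the affine function $S_v$ to be constant. Thus $S=\frac12(1+v-u)$. Letting $i$ be the action with mean $\frac12$ and $j$ the action with mean $1$, we see from (8) that $c_{ij}=0$ for every $i\ne j$. ∎

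## 5 More than One Observation

We return to (LR) and let each novice observe the actions and payoffs of $m$ independently drawn experienced individuals. Rules, gains and the two improving properties are defined as before. Let $\gamma_i(y)$ be the expected change in the mean payoff of a novice who currently uses action $i$. This is a polynomial in $y$, and
$$\Gamma(F)=\sum_ix_i\gamma_i(y).$$
Call a set $B$ of actions a *lower set* if $j\in B$ and $a_i<a_j$ imply $i\in B$.

**Proposition 6** *Let $n\ge2$ and $m\ge1$.*

*(i) A rule is improving under (LR) if and only if $\sum_{i\in B}y_i\gamma_i(y)\ge0$ for all $P$, all $y$ and all lower sets $B$.*

*(ii) The rules that are improving under (LR) coincide with those that are improving within a group if and only if $m=1$ or $n\le3$.*

**Proof.** Part (i). If $y$ gives positive weight to $B$, let $x$ be $y$ conditioned on $B$. Then (LR) holds, which proves necessity.

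For sufficiency let $(x,y)$ satisfy (LR). Replacing $y$ by $(1-\varepsilon)y+\varepsilon x$ preserves (LR). By continuity we may therefore assume that $x_i=0$ whenever $y_i=0$. On the support of $y$ put $r_i=x_i/y_i$. Then $a_i<a_j$ implies $r_i\ge r_j$, so each set $\{i:r_i>t\}$ is the intersection of this support with a lower set $B_t$. Hence
$$\Gamma(F)=\int_0^\infty\sum_{i\in B_t}y_i\gamma_i(y)\,dt\ge0.$$

Part (ii). The case $m=1$ is Proposition 1. Let $n\le3$ and let $F$ be improving within a group, so that $\sum_iy_i\gamma_i(y)\ge0$. Clearly $\gamma_i\ge0$ for a worst action and $\gamma_i\le0$ for a best action. A lower set with one element consists of a worst action. A lower set with at least two elements omits at most one action, and this is a best action. In both cases the inequality in (i) holds.

Now let $m\ge2$ and $n\ge4$. We construct a rule that uses only the first two observations, regardless of their order. Let $w_k$ be the payoff of a user of action $k$, chosen at random among the novice and these two individuals. The novice keeps her action except in the following cases.

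| Case | Own action | Observed actions | Switches to | With probability |
|---|---|---|---|---|
| (a), $k=2,3,4$ | $1$ | $k,k$ | $k$ | $w_k$ |
| | $k$ | $1,k$ | $1$ | $w_1/2$ |
| (b), $k=3,4$ | $1$ | $2,k$ | $2$ | $w_1$ |
| | $2$ | $1,k$ | $1$ | $w_k$ |
| (c) | $1$ | $3,4$ | $3$ | $w_3$ |
| | $3$ | $1,4$ | $4$ | $w_3$ |
| | $4$ | $1,3$ | $1$ | $w_1$ |

Put $b_k=a_k-a_1$ and suppose that $x=y$. For each $k$, case (a) contributes $y_1y_k^2b_k^2$ to the gain and case (b) contributes $-2y_1y_2y_kb_2b_k$. Case (c) contributes
$$2y_1y_3y_4\bigl(a_3b_3+a_3(a_4-a_3)-a_1b_4\bigr)=2y_1y_3y_4b_3b_4.$$
Altogether
$$\Gamma(F)=y_1(y_2b_2-y_3b_3-y_4b_4)^2\ge0,$$
so the rule is improving within a group.

Next let the first four actions have means $(0,\frac13,\frac23,1)$, with $y=\frac1{12}(5,5,1,1)$ and $x=(\frac12,\frac12,0,0)$. Then (LR) holds, and
$$\gamma_1=\sum_{k=2}^4y_k^2a_k^2+2y_3y_4a_3^2=\frac{46}{1296},\qquad\gamma_2=-2y_1a_2(y_3a_3+y_4a_4)=-\frac{50}{1296}.$$
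Hence $\Gamma(F)=-1/648$. ∎

For general $m$ we solve the selection problem in a restricted setting. Payoffs lie in $\{0,1\}$, and rules are *payoff based*. This means that the novice adopts the action of one of the $m+1$ individuals, herself included, with probabilities that depend only on the list of payoffs. Both restrictions also apply to the benchmark in the definition of loss.

Let $R^\sigma$ be the following rule. If some observed individual received $1$, the novice follows one such individual, in the spirit of the sequential rules of Schlag (1999). If all observed individuals received $0$, she follows one of them, except that she keeps her action with probability $\sigma$ when her own payoff is $1$.

**Proposition 7** *Assume (LR), payoffs in $\{0,1\}$, and payoff based rules and benchmarks. For all $n\ge2$ and $m\ge1$ the minimax loss is*
$$\frac{m^m}{(m+1)^{m+1}+(m+2)^{m+2}}.$$
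*It is attained by $R^\sigma$ with $\sigma=(m+2)^{m+2}/\bigl((m+1)^{m+1}+(m+2)^{m+2}\bigr)$.*

**Proof.** Let $p_k$ be the expectation of $\alpha$ given own payoff $k$, and let $q_l$ be the expectation of $\beta$ given observed payoff $l$, whenever these payoffs have positive probability. Then $W_{kl}$ equals $q_l-p_k$ times the product of the two probabilities. The rules $(1-u)(1-v)$, $(1-u)v$ and $uv$ satisfy (2). So Proposition 1 gives $q_0\ge p_0$, $q_1\ge p_0$ and $q_1\ge p_1$. The second inequality, applied with $x=y$, gives $q_1\ge q_0$.

By independence, $R^\sigma$ therefore makes an optimal choice at every list of payoffs, except possibly when the novice has $1$ and all others have $0$. At that list, staying rather than following adds
$$G=-(1-\nu)^{m-1}W_{10}$$
to the gain. So $\Gamma(R^\sigma)=\Gamma(R^0)+\sigma G$, and any payoff based rule that stays with probability $\sigma$ at that list gains at most $\Gamma(R^\sigma)$. Comparison with always following and with never following gives $\Gamma(R^0)\ge\nu-\mu\ge0$ and $\Gamma(R^1)\ge0$. Hence each $R^\sigma$ is improving, and its loss is $(1-\sigma)G^++\sigma(-G)^+$.

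We have $-\mu(1-\nu)\le W_{10}\le(\nu-\mu)\mu(1-\nu)$. The first inequality holds because $\beta-\alpha\ge-1$, and the second follows from (7). Since $\mu\le\nu$, the inequality of arithmetic and geometric means gives
$$G\le\nu(1-\nu)^m\le\frac{m^m}{(m+1)^{m+1}},\qquad-G\le\mu(\nu-\mu)(1-\nu)^m\le\frac{m^m}{(m+2)^{m+2}}.$$
The first bound is attained when $a_1=0$, $a_2=1$ and $x=y=(me_1+e_2)/(m+1)$. The second is attained when $a_1=1/(m+2)$, $a_2=2/(m+2)$, $x=e_1$ and $y=e_2$. The maximal loss of $R^\sigma$ is thus
$$m^m\max\left\{\frac{1-\sigma}{(m+1)^{m+1}},\ \frac\sigma{(m+2)^{m+2}}\right\},$$
which is smallest when the two terms are equal. ∎

The value is $1/31$ for $m=1$ and $4/283$ for $m=2$. It is of order $1/m^2$ for large $m$.

## 6 Conclusion

With two actions there is only one way to be more experienced. With three or more, the best behavior of a novice who observes one other individual depends on what she knows about the advantage of the other group. Under the likelihood ratio ranking, the rule and the value $1/31$ found for two actions carry over unchanged. Under the two weaker rankings her switching probability has to be affine in each payoff, and the minimax loss rises to $1/16$ and to $1/8$. Beyond three, the number of actions affects none of these values. It does matter for larger samples, where a rule that is safe among peers can fail for novices once there is a fourth action.

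Three questions remain open. Under (SD) we have found the optimal rule, but the necessary and the sufficient conditions for being improving that follow from Proposition 3 do not match. For $m\ge2$ we do not know the minimax loss without the restrictions of Proposition 7. Finally, our results concern one round in which the ranking of the groups is known. We have not studied whether this ranking persists over time when there are more than two actions.

## Appendix: Learning Within a Group

The idea that indifference between distributions with equal means forces linearity goes back to Schlag (1998) and is also used by Börgers, Morales and Sarin (2004). We need it in the following form.

**Lemma 2** *Let $K:[0,1]^2\to\mathbb R$. Suppose that for independent, finitely supported $U,V$ in $[0,1]$ with common mean $a\in(0,1)$, the value $EK(U,V)$ depends only on $a$. Then $K$ is bi-affine.*

**Proof.** Every bi-affine function satisfies the hypothesis. After subtracting one, we may assume that $K$ vanishes at the four corners. Variables with values in $\{0,1\}$ then show that the common value of $EK(U,V)$ is zero for every $a$.

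For any $a,z\in(0,1)$ there is a distribution on $\{0,z,1\}$ with mean $a$ and positive mass on $z$. Let $V$ have such a distribution with $z=v$, and let $U$ take values in $\{0,1\}$. Then $(1-a)K(0,v)+aK(1,v)=0$ for all $a\in(0,1)$, so $K(0,v)=K(1,v)=0$. Symmetrically, $K(u,0)=K(u,1)=0$. Taking $U$ on $\{0,u,1\}$ and $V$ on $\{0,v,1\}$ now gives $K(u,v)=0$. ∎

For completeness we derive Schlag's characterization (2). Let $F$ be improving within a group and fix $(i,u,j,v)$, where $i=j$ is allowed. Let $P_i=P_j$ put positive mass on $u$, $v$ and $1$, let all other actions pay $0$, and let $x=y=\frac12(e_i+e_j)$. If $F$ chose an action outside $\{i,j\}$ with positive probability at $(i,u,j,v)$, the gain would be negative. So $F$ is imitating.

For an imitating rule and $x=y$, (1) reads
$$\Gamma(F)=\sum_{i<j}y_iy_j(f_{ij}-f_{ji})(a_j-a_i).$$
This shows that (2) is sufficient. It also shows that $(f_{ij}-f_{ji})(a_j-a_i)\ge0$ is necessary for each pair. Mixing $P_j$ with a vanishing mass on $0$ or on $1$ then gives $f_{ij}=f_{ji}$ whenever $a_i=a_j\in(0,1)$. By Lemma 2 the function $F_{ij}(u,v)-F_{ji}(v,u)$ is bi-affine. It vanishes on the diagonal and hence equals $\sigma_{ij}(v-u)$ for some constant $\sigma_{ij}$. The sign condition gives $\sigma_{ij}\ge0$, the point $(0,1)$ gives $\sigma_{ij}\le1$, and exchanging $i$ and $j$ gives $\sigma_{ij}=\sigma_{ji}$.
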